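# The Exact Strength of Stability-Induced Regularization in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the test error of a linearly stable global minimum can be for two-layer ReLU networks of arbitrary width. For isotropic inputs and about $d^2\log d$ or more samples, Wu & Su (2023) bounded this error by $\log^3 n/(\eta^2n)$ for stochastic gradient descent (SGD) and by $d\log^3n/(\eta^2n)$ for gradient descent (GD), where $\eta$ is the learning rate. We show that its exact order is
$$\frac{\min\{B,d_{\rm eff}\}}{\eta^2n},$$
where $B$ is the batch size and $d_{\rm eff}\le d$ is the effective rank of the input covariance. For bounded targets and $\eta\le1$, the upper bound holds as soon as $n\gtrsim d$. It allows every positive definite covariance and has no logarithm in $n$ or $d$. For polynomial sample sizes and $\max\{B,d_{\rm eff}\}\ge\log n$, we construct linearly stable minima that attain it. The main step is a logarithm-free bound for all interpolating networks of bounded path norm.

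## 1 Introduction

A wide network can fit its training set in many ways, and only some of them predict well. Dynamical stability narrows down the candidates, because an optimizer with a fixed learning rate (LR) is repelled by minima that are too sharp (Wu et al., 2018). To assess this mechanism, one needs to know how bad the remaining minima can be.

Wu & Su (2023) gave a width-independent answer for two-layer ReLU networks. They showed that stability bounds the sharpness and that the sharpness bounds the path norm. They then applied the generalization bound of Srebro et al. (2010). Their theorem concerns isotropic inputs, treats batch size one and the full batch, carries a factor $\log^3n$, and has no accompanying lower bound. This leaves two questions:

- What is the true worst-case error of a stable minimum, and how many samples are needed before stability controls it?
- How does this error depend on the batch size and on the spectrum of the inputs?

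**Our contributions.** We answer both questions up to constants in the high-dimensional regime.

- We prove that every stable minimum has error $O(\min\{B,d_{\rm eff}\}/(\eta^2n))$, apart from an unavoidable $O(1/n)$ term (Theorem 4.3). In the setting of Wu & Su, this removes the whole factor $\log^3n$ and lowers the required sample size from $d^2\log d$ to $d$. It also covers anisotropic inputs, which they left open in their Remark 4.2.
- We prove a matching lower bound (Theorem 4.5). The networks attaining it are linearly stable in the full sense of the definition. Hence no finer consequence of linear stability can improve the rate.

### 1.1 Related works

**Dynamical stability.** Ma & Ying (2021) and Mulayoff & Michaeli (2024) characterized the mean-square stability of mini-batch SGD. Critical batch sizes for least squares appear in Ma et al. (2018) and Valeyre (2026). The stability conditions in Section 3 are simple variants of these results.

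**Generalization of flat minima.** Wen et al. (2023) obtained a bound $\tilde O(d/n)$ for the flattest bias-free networks on a parity task, and showed that it fails when biases are added. Vardhan et al. (2026) studied the flattest interpolators of multi-index models. For networks with biases and noisy labels, see Qiao et al. (2024) and Liang et al. (2025). Entropy, widths and interpolation errors of shallow ReLU classes are studied by Siegel & Xu (2024), Winckelman (2026) and Li et al. (2026). Our concern is the set of all stable minima, with constants independent of $d$.

**Techniques.** Splitting a function by amplitude comes from work on restricted isometries (Bourgain, 2014; Haviv & Regev, 2017). Burstein, Iosevich & Krause (2026) use one relative-entropy budget across all scales and encode the corrections that are made. We use the same principle, with entropy minimization under accumulating constraints as in Warmuth et al. (2006). For bounded orthonormal systems an extra logarithm is unavoidable (Błasiok et al., 2023). We remove it for ReLU networks through Gaussian isoperimetry and a dimensional log-Sobolev argument. The lower bound adapts the entropy-to-width argument of Carl (1981).

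**Notation.** We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\sim Y$ if also $Y\lesssim X$. A hypothesis $n\gtrsim X$ means $n\ge CX$ for a large enough absolute $C$. For vectors $\|\cdot\|$ is the Euclidean norm and $\hat v=v/\|v\|$. For matrices $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We write $\gamma=\mathcal N(0,I_d)$, and $\hat{\mathbb E}$ for the sample average.

## 2 Preliminaries

Let $\Gamma$ be positive definite and normalized by $\operatorname{tr}\Gamma=d$. Put $d_{\rm eff}=d/\|\Gamma\|_2\in[1,d]$. The inputs are
$$x_i=\Gamma^{1/2}z_i,\qquad z_1,\dots,z_n\overset{iid}\sim\mathrm{Unif}(\sqrt d\,\mathbb S^{d-1}).$$
Wu & Su consider $\Gamma=I_d$. The labels are $y_i=f^*(x_i)$, where $f^*$ is any measurable function with $|f^*|\le b$ on the support of the inputs. The model and its population risk are
$$f(x;\theta)=\sum_{j=1}^ma_j\sigma(w_j^Tx),\qquad \mathcal R(\theta)=\tfrac12\mathbb E(f(x;\theta)-f^*(x))^2,$$
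with $\sigma(t)=\max(t,0)$ and $\sigma'(t)=1\{t>0\}$. Neurons with $w_j=0$ have zero output and zero gradient, so we delete them.

A *global minimum* is a parameter $\theta$, of any width $m$, with $f(x_i;\theta)=y_i$ for all $i$. Let $g_i=\nabla_\theta f(x_i;\theta)$ and $G(\theta)=\frac1n\sum_ig_ig_i^T$. At a global minimum with all $w_j^Tx_i\neq0$, this is the Hessian of the empirical square loss.

## 3 The dynamical stability of mini-batch SGD

At each step SGD draws $B$ indices independently and uniformly. Its linearization at a global minimum is
$$\delta_{t+1}=(I-\eta H_t)\delta_t,\qquad H_t=\frac1B\sum_{i\in\text{batch }t}g_ig_i^T.$$
The case $B=\infty$ stands for GD, where $H_t=G(\theta)$.

**Definition 3.1** (Wu & Su, 2023). A global minimum is *linearly stable* if $\|\mathbb E\delta_t\delta_t^T\|_F\le\|\mathbb E\delta_0\delta_0^T\|_F$ for every $t$ and every initial distribution.

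**Proposition 3.2.** *Let $\theta$ be a global minimum, and set $S_B(\theta)=\|G(\theta)\|_2+\max_i\|g_i\|^2/B$.*

1. *If $\theta$ is linearly stable, then $\|G(\theta)\|_2\le2/\eta$ and $\operatorname{tr}G(\theta)\le2B/\eta$.*
2. *If $S_B(\theta)\le2/\eta$, then $\theta$ is linearly stable.*

The proof is in Appendix B. Part 1 is used for the upper bound and part 2 for the lower bound.

## 4 Two-layer ReLU networks

### 4.1 The upper bound

Define
$$W(\theta)=\sum_j\|\Gamma^{1/2}w_j\|^2,\qquad A(\theta)=\sum_ja_j^2,\qquad\|\theta\|_{\mathcal P}=\sum_j|a_j|\,\|\Gamma^{1/2}w_j\|.$$
The last quantity is the path norm in whitened coordinates. By Cauchy–Schwarz, $\|\theta\|_{\mathcal P}^2\le W(\theta)A(\theta)$.

**Theorem 4.1.** *Let $\delta\in(0,1)$ and $n\gtrsim d+\log(1/\delta)$. With probability at least $1-\delta$, for all widths and all $\theta$,*
$$\|G(\theta)\|_2\sim W(\theta)+\|\Gamma\|_2A(\theta),\qquad\operatorname{tr}G(\theta)\sim W(\theta)+dA(\theta).$$

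The next theorem turns a bound on the path norm into a bound on the risk. It takes most of the work.

**Theorem 4.2.** *Let $n,d\ge1$, $P>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every global minimum with $\|\theta\|_{\mathcal P}\le P$ satisfies*
$$\mathcal R(\theta)\lesssim\frac{(dP^2+b^2)\log(2/\delta)}n.$$

Together they give our main result.

**Theorem 4.3.** *Let $\eta>0$, $B\in\mathbb N\cup\{\infty\}$, $\delta\in(0,1)$ and $n\gtrsim d+\log(1/\delta)$. With probability at least $1-\delta$, every linearly stable global minimum, of any width, satisfies*
$$\mathcal R(\theta)\lesssim\left(\frac{\min\{B,d_{\rm eff}\}}{\eta^2}+b^2\right)\frac{\log(2/\delta)}n.$$

**Proof idea.** Full proofs are in Appendix C. Stability and Theorem 4.1 give $d\|\theta\|_{\mathcal P}^2\lesssim\min\{B,d_{\rm eff}\}/\eta^2$, so the issue is Theorem 4.2. Take $P=1$ and an interpolator whose error has $L^2$ norm $r$. Contraction handles the inputs where the error is $O(r)$. The difficulty lies in the small sets where the error is about $t_\ell=2^\ell r$ with $\ell$ large.

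We use an entropy potential on networks whose range is $O(d)$. Correcting an error of size $t_\ell$ at one training point raises it by about $t_\ell^2$. If the sets were fixed in advance and had measures $p_\ell$, this would give $n\sum_\ell t_\ell^2p_\ell\lesssim d$. The sets depend on the data, so we also need short descriptions of them. The log-Sobolev inequality supplies these: a function concentrated on a small set has a large gradient, and a large gradient is cheap to detect.

**Remark 4.4.** Neither the sample-size condition nor the term $b^2/n$ can be dropped. If $n\le d$, then almost surely some $w$ has $w^Tx_i<0$ for all $i$. Adding this neuron with a large outer weight preserves interpolation and stability, and makes the risk arbitrarily large. Next, let $f^*$ equal $b$ on a set of probability $1/(2n)$ and $0$ elsewhere. With probability at least $1/2$ all labels vanish. The zero network is then stable for every $\eta$ and has risk $b^2/(4n)$.

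**Comparison with existing works.** Take $\Gamma=I_d$, $b\le1$, $\eta\le1$ and constant $\delta$.

| | Wu & Su (2023, Theorem 4.3) | Theorem 4.3 above |
|---|---|---|
| Sample size | $n\gtrsim d^2\log d$ | $n\gtrsim d$ |
| SGD with $B=1$ | $\log^3n/(\eta^2n)$ | $1/(\eta^2n)$ |
| GD | $d\log^3n/(\eta^2n)$ | $d/(\eta^2n)$ |
| General $B$ | not treated | $\min\{B,d\}/(\eta^2n)$ |

For SGD alone, their proof needs only $n\gtrsim d\log d$.

### 4.2 A matching lower bound

A lower bound requires that some stable minimum exists. We assume that one minimum meets the sufficient condition of Proposition 3.2 with a factor of two to spare. This always holds for $f^*=0$.

**Theorem 4.5.** *For every integer $K\ge2$ there are $d_K,c_K>0$ with the following property. Let $d\ge d_K$, $n\gtrsim d$, $n\le d^K$ and $\max\{B,d_{\rm eff}\}\ge\log n$. With probability at least $1-2/n$, every global minimum $\theta^\circ$ with $S_B(\theta^\circ)\le1/\eta$ can be extended, by adding at most $2n+2$ neurons, to a linearly stable global minimum $\theta$ with*
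$$\mathcal R(\theta)\ge c_K\frac{\min\{B,d_{\rm eff}\}}{\eta^2n}.$$
*The added neurons satisfy $w_j^Tx_i\ne0$ for all $i$.*

For isotropic inputs the condition on $\max\{B,d_{\rm eff}\}$ is automatic. In the range of Theorem 4.5, the order of the worst-case risk is preserved by scaling $\eta$ like $\sqrt B$ until $B$ reaches $d_{\rm eff}$. Beyond that point SGD and GD have the same worst-case order. In particular, the factor $\sqrt d$ that Wu & Su use to compare the LRs of GD and SGD is the correct one.

## 5 Conclusion

We have identified the worst-case risk of linearly stable two-layer ReLU networks in terms of the LR, the batch size, the sample size and the input spectrum. The upper bound holds for all $n\gtrsim d$. We prove its sharpness only in the range of Theorem 4.5, and we have not optimized the constants. The minimum that SGD actually reaches may be much better than the worst stable one. By Theorem 4.5, proving this requires information beyond linear stability.

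# Appendix

## A Technical background

Facts (F1)–(F4) and (F6) are standard; see Boucheron et al. (2013) and Vershynin (2018).

**(F1) Concentration.** For a class of sets of VC dimension $V$, empirical and true probabilities differ uniformly by $O(\sqrt{(V+\log(2/\delta))/n})$ with probability $1-\delta$. If $n\gtrsim d+\log(1/\delta)$, then $\|\hat{\mathbb E}zz^T\|_2\lesssim1$ with probability $1-\delta$. A 1-Lipschitz function on $\sqrt d\,\mathbb S^{d-1}$ exceeds its mean by $t$ with probability at most $2e^{-ct^2}$.

**(F2) Contraction.** Let $\mathcal F$ have expected Rademacher complexity $\mathfrak R$, and let $\phi(\cdot,x)$ be 1-Lipschitz with values in $[0,T]$. With probability $1-e^{-\zeta}$,
$$\sup_{f\in\mathcal F}(\mathbb E-\hat{\mathbb E})\phi(f(x),x)\lesssim\mathfrak R+T\sqrt{\zeta/n}.$$
For inputs drawn from $\gamma$, the closed convex hull of $\{\pm\sigma(w^Tx):\|w\|=1\}$ has $\mathfrak R\lesssim\sqrt{d/n}$.

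**(F3) Relative entropy.** We have $\int\varphi\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^\varphi d\nu$. Consequently, if $\varphi$ has sub-Gaussian norm $O(1)$ under $\nu$, then $|\int\varphi\,d(\mu-\nu)|\lesssim\sqrt{\mathrm{KL}(\mu\|\nu)}$. Also, Cauchy–Schwarz and $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\mathrm{KL}(\mu\|\nu)$ give
$$\Big(\int\varphi\,d(\mu-\nu)\Big)^2\le2\,\mathrm{KL}(\mu\|\nu)\int\varphi^2d(\mu+\nu).\tag{1}$$

**(F4) Log-Sobolev inequality and isoperimetry.** If $Q=\mathcal N(0,\Sigma)$ and $\int h^2dQ=1$, then $\int h^2\log h^2\,dQ\le2\int\nabla h^T\Sigma\nabla h\,dQ$. If $\gamma(Y)\ge1/2$, then $\gamma(\operatorname{dist}(x,Y)>t)\le e^{-t^2/2}$.

**(F5) Gaussian correlation** (Royen, 2014). For a centered Gaussian measure, the measure of a finite intersection of closed symmetric convex sets is at least the product of their measures.

**(F6) Gaussian processes.** If $v_1,\dots,v_M\overset{iid}\sim\mathcal N(0,I_d/d)$ and $q\ge2$, Chevet's inequality gives
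$$\mathbb E\sup_{\|u\|=1}\Big(\sum_j|v_j^Tu|^q\Big)^{1/q}\lesssim1+\sqrt{q/d}\,M^{1/q}.$$
By Sudakov's inequality, an $\epsilon$-separated subset of a set of Gaussian width $w$ has log-cardinality $O(w^2/\epsilon^2)$. The convex hull in (F2) has Gaussian width $O(\sqrt d)$ in $L^2(\gamma)$. This follows from Sudakov–Fernique, since $w\mapsto\sigma(w^T\cdot)$ is 1-Lipschitz.

**(F7) Hermite expansion.** If $h_k$ is the $k$-th normalized Hermite polynomial and $u,v$ are unit vectors, then $\mathbb E_\gamma h_k(u^Tx)h_l(v^Tx)=1\{k=l\}(u^Tv)^k$. Every even Hermite coefficient of $\sigma$ is nonzero.

## B Missing proofs of Section 3

**Proof of Proposition 3.2.** The second moment evolves by the self-adjoint map $\mathcal T(X)=\mathbb E[NXN]$, where $N=I-\eta H_t$. We have
$$\mathbb EH_t^2=\Big(1-\frac1B\Big)G^2+\frac1{Bn}\sum_i\|g_i\|^2g_ig_i^T.\tag{2}$$
Stability implies $\langle X,\mathcal TX\rangle\le\|X\|_F^2$ for all $X\succeq0$. Taking $X=uu^T$, with $u$ a top eigenvector of $G$, and using Jensen's inequality gives $(1-\eta\|G\|_2)^2\le1$. Taking $X=I$ gives $2\operatorname{tr}G\ge\eta\,\mathbb E\operatorname{tr}H_t^2\ge\eta(\operatorname{tr}G)^2/B$. This proves part 1.

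By (2), $\mathbb EH_t^2\preceq S_BG$, so $\eta S_B\le2$ implies $\mathbb EN^2\preceq I$. For symmetric $X$ it follows that $|\langle X,\mathcal TX\rangle|\le\mathbb E\operatorname{tr}(X^2N^2)\le\|X\|_F^2$. Thus $\mathcal T$ has norm at most one on symmetric matrices. ∎

## C Missing proofs of Section 4

### C.1 Proof of Theorem 4.1

For unit $u$ we have $\mathbb E(u^Tz)^2=1$ and $\mathbb E(u^Tz)^4\le3$. By Paley–Zygmund and symmetry, the set $\{|u^Tz|\ge1/2,\ v^Tz>0\}$ has probability at least $3/32$ for every $v\ne0$. These sets form a class of VC dimension $O(d)$. By (F1), with probability $1-\delta$ each has empirical measure at least $1/16$, and $\|\hat{\mathbb E}zz^T\|_2\lesssim1$. Hence, for all unit $u$ and all $v\neq0$,
$$\hat{\mathbb E}\sigma(u^Tz)\gtrsim1,\qquad\hat{\mathbb E}[(u^Tz)^21\{v^Tz>0\}]\gtrsim1.\tag{3}$$
With $v_j=\Gamma^{1/2}w_j$, we have $\partial_{a_j}f=\sigma(v_j^Tz)$ and $\nabla_{w_j}f=a_j1\{v_j^Tz>0\}\Gamma^{1/2}z$.

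**Lower bounds.** If $\hat{\mathbb E}h^2\lesssim1$, then $\|G\|_2\gtrsim\|\hat{\mathbb E}[h\nabla_\theta f]\|^2$. Take $h=1$ and keep the $a_j$ coordinates. By (3), $\|G\|_2\gtrsim W$. Next take $h=e^Tz$, with $e$ a top eigenvector of $\Gamma$, and keep the component of each $w_j$ block along $e$. By (3), $\|G\|_2\gtrsim\|\Gamma\|_2A$. Finally, $\operatorname{tr}G\ge\|G\|_2\gtrsim W$, and expanding $\|\Gamma^{1/2}z\|^2$ in an eigenbasis of $\Gamma$ gives $\operatorname{tr}G\gtrsim dA$.

**Upper bounds.** The bound on $\hat{\mathbb E}zz^T$ gives $\operatorname{tr}G\lesssim W+dA$. The derivative of $f$ along a unit direction $(\dot a_j,\dot w_j)_j$ has empirical $L^2$ norm at most
$$C\sum_j\big(|\dot a_j|\|v_j\|+|a_j|\|\Gamma\|_2^{1/2}\|\dot w_j\|\big)\le C(W+\|\Gamma\|_2A)^{1/2}.$$
This bounds $\|G\|_2^{1/2}$. ∎

### C.2 Proof of Theorem 4.2

Dividing the network and the target by $P$, we may take $P=1$. Whiten the inputs, extend $f^*$ to a positively 1-homogeneous function on $\mathbb R^d$, and multiply each input by an independent copy of $\chi_d/\sqrt d$. This changes neither interpolation nor the risk.

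So in this subsection $x_i\sim\gamma$, and $\|\cdot\|$ applied to a function is the $L^2(\gamma)$ norm. Write $R=\|x\|/\sqrt d$, so that $|f^*(x)|\le bR$. The letter $\xi$ denotes an independent sample from $\gamma$.

Let $\mathcal M$ be the weakly compact set of probability measures on $\{\pm1\}\times\mathbb S^{d-1}$, and put $f_\mu(x)=\int a\sigma(w^Tx)\,d\mu(a,w)$. Every network of path norm at most one has this form, since unused mass can be split between $(1,w)$ and $(-1,w)$. Note that $\|f_\mu\|\le1$ and $|f_\mu(x)|\le\sqrt dR$.

**Proposition C.1.** *There is an absolute $c_0>0$ with the following property. Let $0<r\le2(1+b)$ and suppose that $\zeta:=c_0nr^2/(d+b^2)\ge1$. With probability at least $1-5e^{-\zeta}$, no interpolating $f_\mu$ has $r/2<\|f_\mu-f^*\|\le r$.*

Since $\|f_\mu-f^*\|\le1+b$, Theorem 4.2 follows by a union bound over the radii with $\zeta=4^i\log(10/\delta)$, $i\ge0$.

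To prove the proposition, fix $r$ and let $\mathcal K=\{\mu\in\mathcal M:\|f_\mu-f^*\|\le r\}$. This set is closed and convex, and we may assume it is nonempty. Let $\ell_0$ be a sufficiently large absolute constant. The *levels* are the integers $\ell_0\le\ell\le\ell_1$, with amplitudes $t_\ell=2^\ell r$. Here $\ell_1$ is the least integer $\ell\ge\ell_0$ with $t_\ell\ge\sqrt d+b$. In particular $t_{\ell_1}^2\lesssim d+b^2$.

#### C.2.1 The entropy potential

For $k\ge1$, let $\mu_k$ be the law of $(a,v)$, where $(a,w)\sim\mu$ and $v=w+2^{-k}\xi/\sqrt d$. Let $q_k=\mathrm{Unif}\{\pm1\}\otimes\mathcal N(0,(1+4^{-k})I_d/d)$. Define
$$\Psi(\mu)=\sum_{k\ge1}k^{-3}\mathrm{KL}(\mu_k\|q_k),\qquad\Delta(\mu,\nu)=\sum_{k\ge1}k^{-3}\mathrm{KL}(\mu_k\|\nu_k).$$
By convexity, $\mathrm{KL}(\mu_k\|q_k)\le\log2+\frac d2\log(1+4^k)$. Therefore $0\le\Psi\lesssim d$.

Since $\Psi$ is lower semicontinuous, it has a minimizer $\nu$ on each nonempty closed convex $\mathcal C\subset\mathcal M$. We call $\nu$ the *center* of $\mathcal C$. It satisfies
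$$\Psi(\mu)-\Psi(\nu)\ge\Delta(\mu,\nu)\qquad(\mu\in\mathcal C).\tag{4}$$
Indeed, for $\nu'=(1-\epsilon)\nu+\epsilon\mu$ we have the identity
$$(1-\epsilon)\Psi(\nu)+\epsilon\Psi(\mu)=\Psi(\nu')+(1-\epsilon)\Delta(\nu,\nu')+\epsilon\Delta(\mu,\nu').$$
As $\Psi(\nu')\ge\Psi(\nu)$, it gives $\Psi(\mu)-\Psi(\nu)\ge\Delta(\mu,\nu')$. Now let $\epsilon\to0$ and use lower semicontinuity. By (4) the center is unique. It therefore depends measurably on the constraints imposed below.

Put $f_{\mu,k}(x)=\int a\sigma(v^Tx)\,d\mu_k$, and let $\sigma_s$ be the convolution of $\sigma$ with $\mathcal N(0,s^2)$. Then $f_{\mu,k}(x)=\int a\sigma_{2^{-k}R}(w^Tx)\,d\mu$, and hence
$$f_{\mu,k}(x)-f_{\mu,k-1}(x)=\int a\,(\sigma-\sigma_{\sqrt3\,2^{-k}R})(v^Tx)\,d\mu_k.$$
Since $|\sigma-\sigma_s|\le s/\sqrt{2\pi}$, there are functions $\varphi_{k,x}(a,v)$, bounded by one and independent of $\mu$, such that for every $k_0\ge1$,
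$$f_\mu(x)=f_{\mu,k_0}(x)+R\sum_{k>k_0}2^{-k}\int\varphi_{k,x}\,d\mu_k.\tag{5}$$

The first lemma shows that a large change of the output at one typical point costs potential.

**Lemma C.2.** *For each $\nu\in\mathcal K$ and each level $\ell$ there is a set $X_{\nu,\ell}$ with $\gamma(X_{\nu,\ell}^c)\le e^{-2\ell}$ such that, for all $x\in X_{\nu,\ell}$ with $R\le3$ and all $\mu\in\mathcal K$,*
$$|f_\mu(x)-f_\nu(x)|\le C\sqrt{\Delta(\mu,\nu)}+t_\ell.$$

*Proof.* Let $g=f_\mu-f_\nu$ and $\bar g=f_{\mu,1}-f_{\nu,1}$. By (5) and (1), $|g(x)-\bar g(x)|\lesssim\sqrt{\Delta(\mu,\nu)}$ when $R\le3$. It remains to bound $\bar g(x)$.

Let
$$Y=\Big\{y:\ \|y\|\le2\sqrt d,\ \int e^{(w^Ty)^2/4}d\nu\le6\Big\}.$$
By Markov's inequality, $\gamma(Y)\ge1-\frac14-\frac{\sqrt2}6>\frac12$. Let $X_{\nu,\ell}$ consist of the points $x=y+z$ with $y\in Y$ and $\|z\|\le2\sqrt\ell$. Its measure is as claimed by (F4).

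For such a point, set
$$\varphi(a,v)=a\big[\sigma(v^Tx)-\mathbb E_\xi\sigma(v^T(z+2\xi))\big].$$
Then $|\varphi|\le|v^Ty|+2\|v\|$, which has sub-Gaussian norm $O(1)$ under $\nu_1$ because $y\in Y$. By (F3),
$$|\bar g(x)-\mathbb E\bar g(z+2\xi)|\lesssim\sqrt{\Delta(\mu,\nu)}.$$

We have $\bar g(x)=\mathbb E_\xi g(x+R\xi/2)$. For $x\sim\gamma$, the vector $x+R\xi/2$ is rotation invariant with second moment $5d/4$. Jensen's inequality and homogeneity therefore give $\|\bar g\|\le2\|g\|\le4r$. By homogeneity and Cauchy–Schwarz for a shifted Gaussian density,
$$|\mathbb E\bar g(z+2\xi)|=2|\mathbb E\bar g(z/2+\xi)|\le2e^{\|z\|^2/8}\|\bar g\|\le8e^{\ell/2}r\le t_\ell.\qquad∎$$

#### C.2.2 A log-Sobolev estimate

For a level $\ell$, put $D=\lceil\sqrt\ell\,\rceil$ and $\Lambda=\ell^{1/8}$. Given a subspace $E$ of dimension at most $D$, let $P_E$ and $P_\perp$ be the projections onto $E$ and $E^\perp$. Write $Q_s=\mathcal N(0,sP_E+P_\perp)$ and $Q=Q_\ell$.

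**Lemma C.3.** *Let $F:\mathbb R^d\to\mathbb R$ be Lipschitz with $\gamma(|F|>1/2)\le65\cdot4^{-\ell}$. Assume one of the following:*

*(a) $\|\nabla F\|\le3\ell^{1/3}$ almost everywhere.*

*(b) $Q(\|\nabla F\|^2\ge\Lambda^2u)\le e^{-u}$ for all integers $u\ge1$, and $Q(D\|P_\perp\nabla F\|^2\ge\Lambda^2u)\le e^{-u}$ for all integers $u\ge D$.*

*Then $\gamma(|F|>1)\le4^{-\ell}\ell^{-7}$.*

*Proof.* Suppose not. Let $\lambda=10\log\ell$, $\Omega=\{|F|>1/2\}$, and
$$h=\big(e^{\lambda(\min\{|F|,1\}-1/2)}-1\big)_+,\qquad Z=\mathbb E_\gamma h^2\ge(\ell^5-1)^24^{-\ell}\ell^{-7}\ge\ell^24^{-\ell}.$$
Define the probability measure $\omega=h^2\gamma/Z$ and
$$I=\mathbb E_\gamma\|\nabla h\|^2/Z,\qquad I_\perp=\mathbb E_\gamma\|P_\perp\nabla h\|^2/Z.$$
Since $\omega(\Omega)=1$, (F4) gives
$$2I\ge\mathrm{KL}(\omega\|\gamma)\ge\log(1/\gamma(\Omega))\ge\ell.\tag{6}$$
On the other hand, almost everywhere,
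$$\|\nabla h\|^2\le2\lambda^2(h^2+1_\Omega)\|\nabla F\|^2,\tag{7}$$
and the same holds with $P_\perp\nabla$ in place of $\nabla$. In case (a) this gives $I\lesssim\lambda^2\ell^{2/3}$, contradicting (6).

Now assume (b). Let $\kappa=\mathrm{KL}(\omega\|Q)$, which is finite because $h$ and $d\gamma/dQ$ are bounded.

**Step 1: bounding $I$ and $I_\perp$ by $\kappa$.** We have $d\gamma/dQ\le\ell^{D/2}\le e^\ell$. Splitting at $\|\nabla F\|^2=4\ell\Lambda^2$ therefore gives
$$\mathbb E_\gamma[1_\Omega\|\nabla F\|^2]\lesssim\Lambda^2\ell4^{-\ell}\le\Lambda^2Z.$$
By (b), the exponentials of $\|\nabla F\|^2/(2\Lambda^2)$ and $D\|P_\perp\nabla F\|^2/(2\Lambda^2)$ have $Q$-means $O(1)$ and $O(e^{D/2})$, respectively. So (F3) and (7) give
$$I\lesssim\lambda^2\Lambda^2(1+\kappa),\qquad I_\perp\lesssim\lambda^2\Lambda^2(1+\kappa/D).\tag{8}$$

**Step 2: bounding $\kappa$ by $I$ and $I_\perp$.** Let $d'=\dim E$. Let $\psi^2$ be the density of $\omega$ with respect to the product of Lebesgue measure on $E$ and standard Gaussian measure on $E^\perp$. With integrals against this product, put $\mathcal E=\int\psi^2\log\psi^2$, $T=\int\|P_E\nabla\psi\|^2$ and $m_2=\int\|P_Ex\|^2\psi^2$. For $s>0$, direct computation and integration by parts give
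$$\mathrm{KL}(\omega\|Q_s)=\mathcal E+\frac{d'}2\log(2\pi s)+\frac{m_2}{2s},$$
$$\mathbb E_{Q_s}\Big\|P_E\nabla\sqrt{d\omega/dQ_s}\Big\|^2=T+\frac{m_2}{4s^2}-\frac{d'}{2s}.$$
At $s=1$, the second identity shows that $T+m_2/4\le I+D/2$. Applying (F4) to $Q_s$ gives
$$\mathcal E\le2sT+2I_\perp-\frac{d'}2\log(2\pi s).$$
Use this with $s=1/\ell$ and substitute it in the first identity with $s=\ell$:
$$\kappa\le2I_\perp+d'\log\ell+\frac2\ell\Big(T+\frac{m_2}4\Big)\le2I_\perp+\frac{2I}\ell+2D\log\ell.\tag{9}$$

Since $\lambda^2\Lambda^2/D\to0$ as $\ell\to\infty$, (8) and (9) give $\kappa\lesssim D\log\ell$. Then (8) gives $I\lesssim\ell^{3/4}\log^3\ell$, contradicting (6). ∎

#### C.2.3 Short descriptions of networks

We describe a network by a *transcript* $\tau=(\tau_{\ell_1},\dots,\tau_{\ell_0})$, written from the highest level down. The part belonging to levels $\ell$ and above is denoted by $\tau_{\ge\ell}$. The training data play no role here.

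**Lemma C.4.** *There is a law $\Pi$ on transcripts, together with $\nu^\ell\in\mathcal K$ and $H_\ell\ge0$ determined by $\tau_{\ge\ell}$, with the following property. For every $\mu\in\mathcal K$ there is a law $\Pi^\mu$ on transcripts such that:*

*(i) for each $\ell$, the law of $\tau_{\ge\ell}$ under $\Pi^\mu$ has density at most $e^{H_\ell}$ with respect to its law under $\Pi$;*

*(ii) $\Pi^\mu$-almost surely, $\sum_\ell t_\ell^2H_\ell\lesssim d+b^2$;*

*(iii) $\Pi^\mu$-almost surely, $\gamma(|f_\mu-f_{\nu^\ell}|>2t_\ell)\le4^{-\ell}\ell^{-6}$ for each $\ell$.*

*Proof.* We maintain a closed convex set $\mathcal C$, initially $\mathcal K$, which only shrinks as the levels are processed. Its current center is denoted by $\nu$. At level $\ell$ write $t=t_\ell$ and $k_\ell=\lceil2\log_2\ell\rceil$.

**Step 1: the law $\Pi^\mu$.** Each level begins with the choice of a subspace. If $t>\ell^{-1/3}$, take $E=\{0\}$.

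Otherwise, fix a $D^{-1/2}$-net of $\mathbb S^{d-1}$ with at most $(3\sqrt D)^d$ points. Round the top $\min\{D,d\}$ eigenvectors of $\int ww^Td\mu$ to this net. Record them as a $D$-tuple, with repetitions if necessary, and let $E$ be their span. A unit vector in $E^\perp$ has inner product at most $D^{-1/2}$ in absolute value with each of these eigenvectors, and the remaining eigenvalues are at most $1/D$. So $\mu'=\mu$ satisfies the convex constraint
$$\int(w^Ty)^2d\mu'\le2/D\qquad\text{for all unit }y\in E^\perp.\tag{10}$$
Intersect $\mathcal C$ with (10).

Next we define three kinds of random *tests*. A test is a scale $k$ together with a function $\varphi(a,v)$.

- Type 1: $k=k_\ell$ and $\varphi=\frac18a(v^Ty)1\{v^Tx>0\}$, with independent $x\sim Q$ and $y\sim\gamma$.
- Type 2: the same, with $y\sim\mathcal N(0,P_\perp)$.
- Type $s$, for each integer $s>k_\ell$: $k=s$ and $\varphi=\pm\varphi_{k,x}$, with $x\sim\gamma$ and a fair sign.

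For an integer $u\ge1$, a test defines the closed convex *cut*
$$\Big\{\mu':\ \int\varphi\,d(\mu'_k-\nu_k)\ge t\sqrt{k^3u},\quad\int\varphi^2d\mu'_k\le1\Big\}.$$
Call the test *$u$-good* if this cut contains $\mu$ and $\int\varphi^2d\nu_k\le1$.

Suppose that, for some type $s$ and integer $u\ge s$, a random test of type $s$ is $u$-good with probability at least $e^{-5u}$. Take the first such pair in a fixed ordering and draw a test conditioned on being $u$-good. Record $s$, $u$ and the test, intersect $\mathcal C$ with the cut, and update the center. Repeat until no such pair exists. Then record "stop" and set $\nu^\ell=\nu$.

Throughout, $\mu\in\mathcal C$. By (1) and (4), each cut raises $\Psi(\nu)$ by at least $t^2u/4$. So the procedure terminates, and
$$\sum_\ell t_\ell^2\sum_{\text{cuts at level }\ell}u\lesssim d.\tag{11}$$

**Step 2: the law $\Pi$ and claims (i), (ii).** Under $\Pi$, the $D$-tuple is uniform. At each subsequent step we stop with probability $1/2$. Otherwise we choose positive integers $(s,u)$ with probability $2^{-s-u}$, draw an unconditioned test of type $s$, and apply its cut. Undefined types, and constraints that would empty $\mathcal C$, are ignored.

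A cut contributes a factor of at most $2^{1+s+u}e^{5u}\le e^{8u}$ to the density of $\Pi^\mu$. Hence (i) holds with $H_\ell=\sum_{\ell'\ge\ell}h_{\ell'}$, where
$$h_\ell=1+8\sum_{\text{cuts at level }\ell}u+dD\log(3\sqrt D)\,1\{t_\ell\le\ell^{-1/3}\}.$$
We have $\sum t_\ell^2H_\ell\le\frac43\sum t_\ell^2h_\ell$. The first two terms of $h_\ell$ contribute $O(t_{\ell_1}^2+d)$ by (11). If $t_\ell\le\ell^{-1/3}$, then $D\log(3\sqrt D)\lesssim\ell^{3/5}\le t_\ell^{-9/5}$. So the last term contributes at most $Cd\sum_{t_\ell\le1}t_\ell^{1/5}\lesssim d$. This proves (ii).

**Step 3: the fine scales.** Consider the moment when level $\ell$ stops. Put $g=f_\mu-f_\nu$ and $\tilde g=f_{\mu,k_\ell}-f_{\nu,k_\ell}$. For $k>k_\ell$, the stopping rule with $u=k+\ell$ gives
$$\gamma\Big(\Big|\int\varphi_{k,x}\,d(\mu_k-\nu_k)\Big|\ge t\sqrt{k^3(k+\ell)}\Big)\le2e^{-5(k+\ell)}.$$
Also $\gamma(R>4\sqrt\ell)\le e^{-9\ell/2}$. By (5), outside a set of measure $e^{-4\ell}$,
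$$|g-\tilde g|\le4\sqrt\ell\,t\sum_{k>k_\ell}2^{-k}\sqrt{k^3(k+\ell)}\le t/4.\tag{12}$$
Let $F=\tilde g/t$. Since $\|g\|\le2r$, Markov's inequality and (12) give $\gamma(|F|>1/2)\le65\cdot4^{-\ell}$.

**Step 4: the gradient.** Write $k=k_\ell$. We have $\|\nabla\tilde g\|\le\int\|v\|\,d(\mu_k+\nu_k)\le3$. So hypothesis (a) of Lemma C.3 holds if $t>\ell^{-1/3}$. Otherwise we verify hypothesis (b).

Let $\Sigma=\int vv^Td(\mu_k+\nu_k)$. Then $\operatorname{tr}\Sigma\le4$, and $\|P_\perp\Sigma P_\perp\|_2\le6/D$ because both $\mu$ and $\nu$ satisfy (10). For tests of types 1 and 2,
$$\int\varphi\,d(\mu_k-\nu_k)=\frac t8\,y^T\nabla F(x),\qquad\int\varphi^2d(\mu_k+\nu_k)\le\frac{y^T\Sigma y}{64}.$$
Fix an integer $u\ge D$ and a point $x$ with $D\|P_\perp\nabla F(x)\|^2\ge\Lambda^2u$. Let $e$ be the direction of $P_\perp\nabla F(x)$, and decompose $y\sim\mathcal N(0,P_\perp)$ as $y_1e+y'$ with $y'\perp e$. By independence and Markov's inequality, the event
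$$\sqrt D\le y_1\le2\sqrt D,\qquad y'^T\Sigma y'\le8$$
has probability at least $e^{-2D}/(2\sqrt{2\pi})\ge e^{-4D}$. On this event $y^T\Sigma y\le48+16=64$ and $y^T\nabla F(x)\ge\Lambda\sqrt u\ge8\sqrt{k^3u}$. So the test is $u$-good.

If such points $x$ had $Q$-measure above $e^{-u}$, a test of type 2 would be $u$-good with probability at least $e^{-5u}$. This contradicts the stopping rule, and so proves the second part of (b). The first part follows in the same way from type 1, with $P_\perp$ replaced by the identity and $D$ by $1$.

Lemma C.3 and (12) now give $\gamma(|g|>2t)\le4^{-\ell}\ell^{-7}+e^{-4\ell}$, which proves (iii). ∎

#### C.2.4 Proof of Proposition C.1

For a transcript, define disjoint sets from the highest level down:
$$U_\ell=\{x:R\le3,\ |f_{\nu^\ell}(x)-f^*(x)|>14t_\ell\}\setminus\bigcup_{\ell'>\ell}U_{\ell'},\qquad p_\ell=\gamma(U_\ell).$$
Call level $\ell$ *active* if
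$$p_\ell\ge4^{-\ell}\ell^{-2}\qquad\text{and}\qquad np_\ell\ge16(H_\ell+\ell_1-\ell+\zeta).$$

**Step 1: a fixed transcript.** We run a second procedure, this time on the training data. Start again from $\mathcal C=\mathcal K$ and process the active levels in decreasing order. At level $\ell$, first impose the convex constraint
$$\mathbb E_\gamma\big[\,|f_{\mu'}-f_{\nu^\ell}|\ \big|\ U_\ell\big]\le3t_\ell.\tag{13}$$
Then go through the points $x_i\in U_\ell$ in the order of their indices, imposing $f_{\mu'}(x_i)=f^*(x_i)$ at each.

Call the step at $x_i$ a *success* if, just before it, either $\mathcal C$ is empty or its center $\nu$ satisfies
$$x_i\in X_{\nu,\ell}\qquad\text{and}\qquad|f_\nu(x_i)-f^*(x_i)|\ge2t_\ell.$$
By Lemma C.2 and (4), a success that leaves $\mathcal C$ nonempty raises the potential of the center by at least $ct_\ell^2$, for an absolute $c>0$.

Condition on which indices fall in $U_\ell$ and on all other sample points. The points in $U_\ell$ are then independent with law $\gamma(\cdot\mid U_\ell)$, and the state at the start of the level is fixed. By (13), the current center satisfies $|f_\nu-f_{\nu^\ell}|\le12t_\ell$ on at least three quarters of $U_\ell$. Moreover $\gamma(X_{\nu,\ell}^c)/p_\ell\le e^{-2\ell}4^\ell\ell^2\le1/4$. So each step succeeds with probability at least $1/2$, given the earlier steps.

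Say that level $\ell$ *fails* if it is active and has fewer than $np_\ell/8$ successes. This event depends only on $\tau_{\ge\ell}$ and the data. By Chernoff's bound, $U_\ell$ contains at least $np_\ell/2$ sample points except with probability $e^{-np_\ell/8}$. Azuma's inequality then bounds the probability that an active level fails by
$$2e^{-np_\ell/16}\le2e^{-H_\ell-(\ell_1-\ell)-\zeta}.$$

**Step 2: all networks at once.** We use a change of measure, as in PAC-Bayesian bounds. The data-dependent quantity
$$\Xi=\sum_\ell\mathbb E_{\tau\sim\Pi}\big[e^{H_\ell}1\{\ell\text{ fails}\}\big]$$
has mean at most $4e^{-\zeta}$. So $\Xi<1$ with probability at least $1-4e^{-\zeta}$. Fix such data and any interpolating $\mu\in\mathcal K$. By Lemma C.4(i), the $\Pi^\mu$-probability that some level fails is at most $\Xi$. Hence there is a transcript that satisfies (ii) and (iii) and has no failing level. Fix one.

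At an active level, (iii) and Cauchy–Schwarz give
$$\mathbb E_\gamma\big[\,|f_\mu-f_{\nu^\ell}|\ \big|\ U_\ell\big]\le2t_\ell+\frac{2r\cdot2^{-\ell}\ell^{-3}}{4^{-\ell}\ell^{-2}}\le3t_\ell.$$
Thus $\mu$ satisfies every constraint of Step 1, and $\mathcal C$ never becomes empty. Since $\Psi$ has range $O(d)$, counting successes gives $\sum_{\ell\text{ active}}np_\ell t_\ell^2\lesssim d$. The inactive levels are bounded using the definition of activity and (ii). Altogether,
$$\sum_\ell t_\ell^2p_\ell\le r^2\sum_{\ell\ge\ell_0}\ell^{-2}+\frac{C(d+b^2)\zeta}n\le\Big(\frac2{\ell_0}+Cc_0\Big)r^2.\tag{14}$$

**Step 3: summing the error.** Let $e=f_\mu-f^*$ and $t_*=16t_{\ell_0}\lesssim r$. We split $\|e\|^2$ into three parts.

First, homogeneity and $\mathbb ER^4\le3$ give
$$\mathbb E[e^2;R>3]=\|e\|^2\,\mathbb E[R^2;R>3]\le\|e\|^2/3.$$

Second, suppose $R\le3$ and $|e(x)|>t_*$. Since $|e(x)|\le3t_{\ell_1}$, we have $16t_\ell<|e(x)|\le32t_\ell$ for some level $\ell$. Then $x$ lies either in the exceptional set of (iii) or in $\bigcup_{\ell'\ge\ell}U_{\ell'}$. By (14),
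$$\mathbb E[e^2;R\le3,|e|>t_*]\le32^2\sum_\ell t_\ell^2\Big(4^{-\ell}\ell^{-6}+\sum_{\ell'\ge\ell}p_{\ell'}\Big)\le\Big(\frac{2^{12}}{\ell_0}+Cc_0\Big)r^2.$$

Third, apply (F2) to $\min\{|f_\mu-f^*|,t_*\}$. With probability $1-e^{-\zeta}$, every interpolating $\mu$ satisfies
$$\mathbb E[e^2;|e|\le t_*]\le t_*\,\mathbb E\min\{|e|,t_*\}\lesssim r\sqrt{d/n}+r^2\sqrt{\zeta/n}\lesssim\sqrt{c_0}\,r^2.$$
Here we used $d/n\le c_0r^2$, which follows from $\zeta\ge1$, and $\zeta/n\le8c_0$, which follows from $r\le2(1+b)$.

Adding the three parts gives $\frac23\|e\|^2\le(2^{12}/\ell_0+C\sqrt{c_0})r^2$. We fix $\ell_0\ge2^{17}$ large enough for the preceding lemmas, and then take $c_0$ small enough. This yields $\|e\|\le r/2$. ∎

### C.3 Proof of Theorem 4.3

Apply Theorem 4.1 with $\delta/2$. By Proposition 3.2, every linearly stable minimum then satisfies
$$W\lesssim\frac1\eta,\qquad A\lesssim\frac1\eta\min\Big\{\frac Bd,\frac1{\|\Gamma\|_2}\Big\}=\frac{\min\{B,d_{\rm eff}\}}{\eta d}.$$
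Hence $\|\theta\|_{\mathcal P}^2\le P^2:=C\min\{B,d_{\rm eff}\}/(\eta^2d)$. This $P$ does not depend on the data, so Theorem 4.2 applies with $\delta/2$. ∎

### C.4 Proof of Theorem 4.5

Given $z_1,\dots,z_n\in\sqrt d\,\mathbb S^{d-1}$, let $\mathcal H$ be the set of finite sums $h(z)=\sum_jc_j\sigma(u_j^Tz)$ with unit vectors $u_j$ such that
$$\sum_j|c_j|\le1,\qquad\max_i\sum_j|c_j|(u_j^Tz_i)^2\le8,\qquad u_j^Tz_i\ne0\ \text{ for all }i,j.\tag{15}$$
This set is convex and symmetric. The middle condition will control the individual gradients $g_i$. Norms of functions are taken in $L^2(\gamma)$, and by homogeneity they equal the norms on the sphere.

**Lemma C.5.** *Let $d\ge d_K$ and $d\le n\le d^K$. For any $z_1,\dots,z_n$, there is an $h\in\mathcal H$ with at most $2n+2$ terms that vanishes at every $z_i$ and has $\|h\|^2\ge c_Kd/n$.*

*Proof.* Constants in this proof may depend on $K$. Let $q=2K$ and $M=\lceil Ln/d\rceil$, where $L$ is a large constant chosen below. For large $d$ we have $M\le d^{q/2}$.

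**Step 1: a large separated family.** Draw $V=(v_1,\dots,v_M)$ with independent entries $v_j\sim\mathcal N(0,I_d/d)$. Call $V$ *admissible* if all $v_j^Tz_i\neq0$ and

1. $\sum_j(v_j^Tz_i)^2\le2M$ for each $i$;
2. $\sum_j|v_j^Tu|^q\le C_1$ for all unit $u$;
3. the set $J(V)=\{j:\|v_j\|\ge1/2\}$ has at least $M/2$ elements.

Conditions 1 and 2 consist of $n+1$ symmetric convex events. By Markov's inequality and (F6), each has probability at least $1/2$ for a suitable $C_1$. By (F5), they all hold with probability at least $2^{-n-1}$. Since $\mathbb P(\|v_j\|<1/2)\le e^{-d/4}$, condition 3 fails with probability at most $2^Me^{-dM/8}\le2^{-n-2}$. So $V$ is admissible with probability at least $2^{-n-2}$. In that case
$$h_V(z)=\frac1M\sum_{j\in J(V)}\sigma(\hat v_j^Tz)\in\mathcal H.$$

Let $\alpha\ne0$ be the Hermite coefficient of $\sigma$ of degree $q+2$. For admissible $V$ and unit $u$, condition 2 gives
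$$0\le s_V(u):=\sum_{j\in J(V)}(\hat v_j^Tu)^{q+2}\le2^qC_1\max_j(\hat v_j^Tu)^2.$$
Project onto Hermite degree $q+2$. By (F7) and condition 3, any two admissible $V,V'$ satisfy
$$\|h_V-h_{V'}\|^2\ge\frac{\alpha^2}{M^2}\Big(M-2\sum_{j=1}^Ms_V(\hat v'_j)\Big).$$

For $u$ uniform on $\mathbb S^{d-1}$ we have $\mathbb Ee^{d(\hat v_j^Tu)^2/4}\le\sqrt2$. Hence $\mathbb Ee^{cd\,s_V(u)}\le2M$ with $c=2^{-q-2}/C_1$. For a fixed admissible $V$ and a fresh, unconditioned $V'$, it follows that
$$\mathbb P\Big(\sum_js_V(\hat v'_j)\ge M/4\Big)\le(2M)^Me^{-cdM/4}\le e^{-c_1dM},\qquad c_1=c/8,$$
when $d$ is large. Set $\varrho^2=\alpha^2/(2M)$. The closed balls of radius $\varrho$ around a maximal $\varrho$-separated family of admissible $h_V$ cover all admissible $h_{V'}$. So such a family has at least $2^{-n-2}e^{c_1dM}$ members.

**Step 2: cancelling the sample values.** Let $\Phi h=(h(z_i))_{i\le n}$ and $\epsilon\in(0,1)$. The set $\Phi\mathcal H\subset\mathbb R^n$ is bounded, convex and symmetric. By a volume comparison in its span, it is covered by $(5/\epsilon)^n$ translates of $\epsilon\Phi\mathcal H$. So there is a vector $y$ such that at least $2^{-n-2}(\epsilon/5)^ne^{c_1dM}$ members of the family satisfy
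$$\Phi(h_V-\tilde h_V)=y\qquad\text{for some }\tilde h_V\in\epsilon\mathcal H.$$

By (F6), a $(\varrho/2)$-separated subset of $\epsilon\mathcal H$ has at most $e^{C_2\epsilon^2dM}$ elements. The constants $c_1$ and $C_2$ do not depend on $L$. Choose $\epsilon$ with $C_2\epsilon^2\le c_1/2$, and then $L$ so large that
$$c_1dM/2>(n+2)\log2+n\log(5/\epsilon).$$
Two distinct members must then have $\|\tilde h_V-\tilde h_{V'}\|\le\varrho/2$. The function
$$h=\tfrac14(h_V-\tilde h_V-h_{V'}+\tilde h_{V'})\in\mathcal H$$
vanishes at every $z_i$, and $\|h\|^2\ge\varrho^2/64\ge c_Kd/n$.

**Step 3: reducing the width.** To each signed unit neuron $\pm\sigma(u_j^T\cdot)$ of $h$, attach a vector in $\mathbb R^{2n+2}$. Its entries are the $n$ sample values of the neuron, the $n$ numbers $(u_j^Tz_i)^2$, the number $1$, and the inner product of the neuron with $h$. By Carathéodory's theorem for cones, the sum of these vectors with weights $|c_j|$ is a nonnegative combination of at most $2n+2$ of them. The corresponding $h'$ satisfies (15), vanishes on the sample, and has $\langle h',h\rangle=\|h\|^2$. Thus $\|h'\|\ge\|h\|$. ∎

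**Proof of Theorem 4.5.** By Theorem 4.1 and (F1), with probability at least $1-2/n$ the conclusion of Theorem 4.1 holds and
$$\max_i\|x_i\|^2\lesssim d+\|\Gamma\|_2\log n=d\Big(1+\frac{\log n}{d_{\rm eff}}\Big).$$
Take $h=\sum_jc_j\sigma(u_j^T\cdot)$ from Lemma C.5, with all $c_j\ne0$. Let $\beta=\min\{B,d_{\rm eff}\}/d$. For a small absolute constant $\epsilon_0$, define networks $\theta^\pm$ by
$$w_j=\sqrt{\epsilon_0|c_j|/\eta}\;\Gamma^{-1/2}u_j,\qquad a_j=\pm\operatorname{sign}(c_j)\sqrt{\epsilon_0\beta|c_j|/\eta}.$$
They compute $\pm(\epsilon_0\sqrt\beta/\eta)h(z)$, and they have $W\le\epsilon_0/\eta$ and $A\le\epsilon_0\beta/\eta$. Since $\beta\|\Gamma\|_2\le1$, Theorem 4.1 gives $\|G(\theta^\pm)\|_2\lesssim\epsilon_0/\eta$. By (15),
$$\frac{\|g_i\|^2}B\le\frac{\epsilon_0}\eta\cdot\frac{8+\beta\|x_i\|^2}B\lesssim\frac{\epsilon_0}\eta\Big(1+\frac{\log n}{\max\{B,d_{\rm eff}\}}\Big)\lesssim\frac{\epsilon_0}\eta.$$
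Thus $S_B(\theta^\pm)\le1/\eta$ when $\epsilon_0$ is small enough.

Concatenate $\theta^\circ$ with $\theta^+$ or with $\theta^-$. Both results are global minima, because $h$ vanishes on the sample. The Gram matrices $(g_i^Tg_{i'})_{i,i'}$ add under concatenation, so $S_B$ is subadditive. Both minima therefore have $S_B\le2/\eta$ and are linearly stable by Proposition 3.2. By the parallelogram law, one of them has risk at least
$$\frac{\epsilon_0^2\beta}{2\eta^2}\|h\|^2\ge\frac{\epsilon_0^2c_K}2\cdot\frac{\min\{B,d_{\rm eff}\}}{\eta^2n}.$$
Renaming the constant completes the proof. ∎
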